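# Spectral gaps and strong convergence of the Bregman double projection algorithm for linear problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the Bregman double projection algorithm converges strongly for solvable unconstrained problems with a bounded linear monotone operator. Consider Hilbert spaces and strongly convex Bregman functions with Lipschitz gradient. We prove that convergence is strong for all such functions, and all such operators with singular values in a compact set $\Lambda$, if and only if $\sum_k a_\Lambda(1/k)^2=\infty$. Here $a_\Lambda(s)$ is the least element of $\Lambda\cup\{1\}$ that is at least $s$. For the singular values $2^{-\theta^n}$, the threshold is $\theta=2$. Sufficiency is proved in reflexive Banach spaces. When the series converges, even weak convergence fails for some compact skew operator and some almost Euclidean norm.

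**MSC:** 47J20; 47H05; 65K15

**Keywords:** Variational inequalities; Banach spaces; Double projection algorithm; Bregman distance; Spectral gaps

## 1 Introduction

Let $\mathbb B$ be a real reflexive Banach space with dual $\mathbb B^*$, let $\Omega\subset\mathbb B$ be closed and convex, and let $T:\mathbb B\to\mathbb B^*$. The variational inequality problem asks for $x^*\in\Omega$ with
$$\langle T(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\Omega .$$
We study its linear unconstrained case
$$\Omega=\mathbb B,\qquad T(x)=Ax-f,\qquad f\in\operatorname{ran}A,\tag{1}$$
where $A$ is bounded, linear and monotone, that is, $\langle Ax,x\rangle\ge0$. The solution set is $S=\{x:Ax=f\}$. We call $A$ *skew* if $\langle Ax,x\rangle=0$ for all $x$, as happens for bilinear saddle point problems. Quasimonotonicity would add no generality: if $\langle Av,v\rangle<0$ and $x^*\in S$, the pair $x^*\pm v$ violates it.

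The double projection method is due to Solodov and Svaiter [1]. In Banach spaces, Iusem and Nasri [2] studied weak convergence of a related method, and Mashreghi and Nasri [3] forced strong convergence by an additional projection. Zheng [4] formulated the method of [1] with Bregman projections and asserted strong convergence without such a step. The proof of [4, Theorem 4.3] uses that a bounded sequence of functionals, evaluated along a weakly null sequence, tends to zero. This is false in general, and Theorem 5.1 below disproves the assertion itself.

In Hilbert spaces, several related methods converge only weakly for nonlinear data [5–7], whereas linear averaged iterations converge strongly [8]. In Banach spaces, strong convergence for linear data is known for Landweber-type methods, which descend the residual norm [9]. It is also known for iterated projections under closedness and regularity assumptions; see [10] and its references. For (1), the corresponding assumption is that $A$ has closed range, so that the problem is well posed.

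This paper asks which *ill-posed* problems the algorithm solves in norm, whatever Bregman function is chosen. The answer depends on the gaps between the singular values. For a sequence of singular values with $\omega_{n+1}\le\omega_n/2$ and unrestricted multiplicities, and for Bregman functions with Lipschitz gradient, the exact condition is
$$\sum_n\omega_n^2/\omega_{n+1}=\infty .$$
Thus doubly exponential decay can guarantee strong convergence, while polynomial or exponential decay does not. Informally, a nonquadratic Bregman function can move the error from frequency $\omega_n$ to frequency $\omega_{n+1}$. This takes about $1/\omega_{n+1}$ steps, and each step removes a fraction of order $\omega_n^2$ of the error.

Theorem 4.1 gives the sufficient condition in Banach spaces, and Theorem 5.2 shows that it is sharp. Our counterexample uses several earlier ideas: the passage from one coordinate to the next [6], the construction of a Bregman function by interpolation [11], the Hamiltonian form of mirror dynamics [12], and the modified differential equation of the extragradient method [13].

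## 2 Preliminaries

**Definition 2.1** For a Fréchet differentiable $g:\mathbb B\to\mathbb R$, put $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$. We call $g$ *admissible* if

- (G1) $D_g(x,y)\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$;
- (G2) $g'$ is uniformly continuous on bounded sets.

Then $g'$ is bounded on bounded sets and bijective, and $(g')^{-1}$ is $1/(2\mu)$-Lipschitz. Hence admissibility is equivalent to (H1)–(H5) of [4].

Let $\sigma\in(0,1)$ be the line search parameter. We say that **(U)** holds if at least one of the following does:

- (U1) $\langle Ax,x\rangle\le\sigma\mu\|x\|^2$ for all $x$;
- (U2) $g'$ is Lipschitz on bounded sets.

Condition (U1) holds for every skew operator. For any other operator, it holds after $T$ is multiplied by a small positive constant.

**Definition 2.2** Let $0<\delta<1$. A differentiable function $g$ on a Hilbert space is *$\delta$-Euclidean* if it is half the square of an equivalent norm and $g'-I$ is $\delta$-Lipschitz.

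Such a function is admissible and satisfies (U2).

**Definition 2.3** For $s>0$, let $N_s=\{u:\|Au\|\le s\}$. Let $m_A(s)$ be the largest $m\in[0,1]$ such that
$$m\operatorname{dist}(x,N_s)\le\|Ax\|\quad\text{whenever }\|x\|\le1 .$$
For a nonempty compact $\Lambda\subset[0,\infty)$ and $0<s\le1$, put
$$a_\Lambda(s)=\min\{\omega\in\Lambda\cup\{1\}:\omega\ge s\}.$$

The function $m_A$ is a version of the reduced minimum modulus with tolerance $s$. It is nondecreasing, it satisfies $m_A(s)\ge\min\{s,1\}$, and it is bounded away from zero when $A$ has closed range. In a Hilbert space, we write $|A|=(A^*A)^{1/2}$ and call the points of $\operatorname{spec}|A|$ singular values.

**Lemma 2.1** *In a Hilbert space, $\operatorname{spec}|A|\subset\Lambda$ implies $m_A\ge a_\Lambda$ on $(0,1]$.*

*Proof* Let $\|x\|\le1$, and let $u$ be the spectral component of $x$ for $|A|$ in $[0,s)$. Then $u\in N_s$ and $a_\Lambda(s)\|x-u\|\le\|Ax\|$. □

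**Lemma 2.2** *Let $g$ be admissible and let $H$ be nonempty, closed and convex. Then $D_g(\cdot,x)$ has a unique minimizer $x^+=\Pi_H^g(x)$ on $H$. It is characterized by $x^+\in H$ and $\langle g'(x)-g'(x^+),v-x^+\rangle\le0$ for all $v\in H$. If $H=\{v:\langle b,v-y\rangle\le0\}$ and $x\notin H$, this means*
$$\langle b,x^+-y\rangle=0,\qquad g'(x^+)=g'(x)-\lambda b\quad\text{for some }\lambda>0 .$$

*Proof* See [14, p. 70]. The last statement follows from the form of the normal cone to a half-space. □

**Lemma 2.3** *Let $Z$ be a subset of a Hilbert space $X$, and let $e:Z\to X$ satisfy*
$$\|e(u)-e(v)\|\le M\|u-v\|,\qquad|\langle e(u),v-u\rangle|\le M\|u-v\|^2\qquad(u,v\in Z).$$
*Then there is $\Phi:X\to\mathbb R$ with $5M$-Lipschitz gradient such that $\Phi=0$ and $\nabla\Phi=e$ on $Z$.*

*Proof* This is a case of Wells's extension theorem [15]; see [16, Theorem 3.4]. The hypothesis $(W^{1,1})$ there holds with constant $5M$. □

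**Lemma 2.4** *There is a $C^2$ curve $\xi$ in the unit sphere of $\ell^2(\mathbb Z)$, with $\xi'$ and $\xi''$ bounded, such that $\xi_j\ge0$, $\xi_j(\theta)=0$ for $|\theta-j|\ge2$, and, for some $c>0$,*
$$\|\xi(\theta)-\xi(\theta')\|\ge c\min\{1,|\theta-\theta'|\}\qquad(\theta,\theta'\in\mathbb R).$$

*Proof* Normalize $(B(\theta-j))_j$, where $B$ is the centered cubic B-spline. If $|\theta-\theta'|\ge4$, the two vectors are orthogonal. Otherwise translate by an integer so that $\theta,\theta'\in[0,5]$. Since $B$ reproduces affine functions, $\theta=\sum_jj\xi_j(\theta)/\sum_j\xi_j(\theta)$. These sums run over a fixed finite set, and the denominator is at least $1$. So $\theta$ is a Lipschitz function of $\xi(\theta)$ on $[0,5]$. □

## 3 Algorithm and feasibility analysis

For problem (1), the algorithm of [4] reads as follows.

**Algorithm 3.1** Fix an admissible $g$, parameters $\gamma,\sigma\in(0,1)$, and $x^0\in\mathbb B$.

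Step 1. Put $z^k=(g')^{-1}(g'(x^k)-T(x^k))$. Stop if $z^k=x^k$.

Step 2. Let $\alpha_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y^k=x^k+\alpha_k(z^k-x^k)$ satisfies
$$\langle T(x^k)-T(y^k),x^k-z^k\rangle\le\sigma D_g(z^k,x^k).$$

Step 3. Put $x^{k+1}=\Pi^g_{H_k}(x^k)$, where $H_k=\{v:\langle T(y^k),v-y^k\rangle\le0\}$, and repeat.

We call the resulting sequence $\{x^k\}$ a *run*. In the proofs of Sections 3 and 4, we translate the space so that $\Pi_S^g(x^0)=0$. We also subtract a linear functional from $g$ so that $g'(0)=0$, which does not affect the algorithm. Then $T=A$, $S=\ker A$, and $g'(x^0)$ vanishes on $\ker A$. Write
$$w^k=g'(x^k),\qquad d_k=D_g(z^k,x^k),\qquad E_k=D_g(0,x^k).$$

**Lemma 3.1** *The algorithm is well defined, and $\inf_k\alpha_k>0$. If it does not stop at $x^k$, there is $\lambda_k>0$ such that*
$$\langle Ay^k,x^k-y^k\rangle\ge\alpha_k(1-\sigma)d_k,\tag{2}$$
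$$w^{k+1}=w^k-\lambda_kAy^k,\qquad\langle Ay^k,x^{k+1}-y^k\rangle=0,\tag{3}$$
$$E_k-E_{k+1}=D_g(x^{k+1},x^k)+\lambda_k\langle Ay^k,y^k\rangle.\tag{4}$$
*The sequences $x^k,y^k,z^k,w^k$ are bounded, and every $w^k$ vanishes on $\ker A$.*

*Proof* Step 2 accepts any $\alpha$ with $\alpha\|A\|\le\sigma\mu$. Since $\langle Ax^k,x^k-z^k\rangle=d_k+D_g(x^k,z^k)$, Step 2 gives (2), as in [4]. Thus $x^k\notin H_k$, and Lemma 2.2 gives (3).

Expanding the Bregman distances, we get
$$E_k-E_{k+1}-D_g(x^{k+1},x^k)=\langle w^k-w^{k+1},x^{k+1}\rangle .$$
With (3), this is (4). Boundedness follows from (4), (G1) and (G2).

Finally, if $Au=0$, then $0\le\langle A(y+tu),y+tu\rangle=\langle Ay,y\rangle+t\langle Ay,u\rangle$ for all real $t$. So $\langle Ay,u\rangle=0$, and the last claim follows from (3). □

**Lemma 3.2** *Under (U), $d_k\le CD_g(x^{k+1},x^k)$ with $C$ independent of $k$. In particular, $\sum_kd_k<\infty$.*

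*Proof* Drop the index $k$, and write $x^+=x^{k+1}$ and $D=D_g(x^+,x)$.

Under (U1), $y=z$. The point $z$ minimizes $D_g(\cdot,x)+\langle Ax,\cdot\rangle$, so (3) gives
$$d\le D+\langle Ax,x^+-z\rangle=D+\langle A(x-z),x^+-z\rangle\le D+\frac{\|A\|}{\mu}\sqrt{dD}+\sigma d .$$
Hence $d\le CD$.

Under (U2), $\|Ay\|\le\|g'(x)-g'(z)\|+\|A\|\|x-z\|\le C\sqrt d$. By (2) and (3),
$$\alpha(1-\sigma)d\le\langle Ay,x-x^+\rangle\le C\sqrt{dD},$$
and again $d\le CD$. Summability follows from (4). □

We measure time by the multipliers $\lambda_k$. Put $t_k=\sum_{i<k}\lambda_i$, and let $y(t)=y^k$ on $[t_k,t_{k+1})$.

**Lemma 3.3** *Assume (U) and $t_k\to\infty$. Let $h=\min\{1,\mu/\|A\|\}$, and let $o_j$ be the diameter of $y([jh,(j+1)h])$. Then $\sum_jo_j^2<\infty$.*

*Proof* Define $k_j$ by $t_{k_j}\le jh<t_{k_j+1}$. If $k_j=k_{j+1}$, then $o_j=0$. Otherwise put $m=k_j+1$ and $n=k_{j+1}$. For $m\le k\le n$, we have $s:=t_k-t_m\le h$ and
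$$w^k=w^m-sAx^m-\sum_{i=m}^{k-1}\lambda_iA(y^i-x^m).\tag{5}$$
The point $z_s=(g')^{-1}(w^m-sAx^m)$ minimizes $D_g(\cdot,x^m)+s\langle Ax^m,\cdot\rangle$. Compare $z_s$ with $z_1=z^m$ in this problem, and add $s$ times the reverse comparison in the problem for $s=1$. This gives $D_g(z_s,x^m)\le d_m$.

Let $\rho=\max_{m\le k\le n}\|x^k-x^m\|$ and $b=\max_{m\le k\le n}\sqrt{d_k/\mu}$. By (5) and the Lipschitz continuity of $(g')^{-1}$,
$$\rho\le b+\frac{h\|A\|}{2\mu}(\rho+b),$$
so $\rho\le3b$. Since $\|y^k-x^k\|^2\le d_k/\mu$ for all $k$, Lemma 3.2 yields
$$o_j^2\le C\sum_{k=k_j}^{k_{j+1}}D_g(x^{k+1},x^k).$$
Each $k$ belongs to at most two such ranges with $k_j<k_{j+1}$. Now use (4). □

## 4 The convergence of the algorithm

**Theorem 4.1** *Consider problem (1) with an admissible $g$, and assume (U). If*
$$\sum_{k=1}^\infty m_A(1/k)^2=\infty,\tag{6}$$
*then every run of Algorithm 3.1 stops at, or converges strongly to, $\Pi_S^g(x^0)$.*

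*Proof* If the run stops at $x^k$, then $x^k\in\ker A$ and $2\mu\|x^k\|^2\le\langle w^k,x^k\rangle=0$. So let the run be infinite. Lemma 3.2 and (G2) give $Ax^k=w^k-g'(z^k)\to0$.

*Case 1: $\{t_k\}$ is bounded.* By (3), $w^k$ converges in norm, so $x^k$ converges to some $x\in\ker A$. Then $\langle g'(x),x\rangle=\lim\langle w^k,x\rangle=0$, and $x=0$.

*Case 2: $t_k\to\infty$.* By (G1), it suffices to rule out $E:=\lim E_k>0$. Let $M$ bound all $\|w^k\|$ and $\|y^k\|$, and put
$$w(t)=w^0-\int_0^tAy(s)\,ds .$$
This interpolates the $w^k$ linearly, so $\|w(t)\|\le M$. For $t\in[t_k,t_{k+1})$,
$$\langle w(t),y(t)\rangle\ge\langle w^k,x^k\rangle-M\|x^k-y^k\|-\lambda_k\langle Ay^k,y^k\rangle .$$
The first term is at least $E_k$, and the other two tend to zero. Hence
$$\langle w(t),y(t)\rangle\ge E/2\quad\text{for all large }t.\tag{7}$$

We claim that there is $\varepsilon>0$ such that, for all large $\tau$,
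$$|\langle w(t),u\rangle|\le E/8\quad\text{if }\ t\le\tau,\quad\|u\|\le2M,\quad\|Au\|\le M\varepsilon/\tau.\tag{8}$$
The Cauchy–Schwarz inequality for the symmetric part of $A$ gives
$$|\langle Ay,u\rangle|\le|\langle Au,y\rangle|+2\langle Ay,y\rangle^{1/2}\langle Au,u\rangle^{1/2}.$$
By (4), $\int_0^\infty\langle Ay(s),y(s)\rangle\,ds\le E_0$. Therefore
$$|\langle w(t)-w^0,u\rangle|\le M^2\varepsilon+2M\sqrt{2\varepsilon E_0},$$
which is at most $E/16$ for small $\varepsilon$. Moreover, $\langle w^0,u\rangle\to0$ uniformly over these $u$ as $\tau\to\infty$. Indeed, a bounded sequence with $Au_i\to0$ has a subsequence converging weakly to a point of $\ker A$, where $w^0$ vanishes. This proves (8).

Put $\tau_n=2^{n+1}h$ and $m_n=m_A(\varepsilon/\tau_n)$. By (6), the monotonicity of $m_A$ and Cauchy condensation,
$$\sum_n2^nm_n^2=\infty.\tag{9}$$
Let $\Gamma=\max\{3,24M^2/E\}$, and let $L_n$ be the least power of $2$ with $hL_nm_n\ge\Gamma$. Then $L_n<2\Gamma/(hm_n)$. If $L_n>2^n$, then $m_n=O(2^{-n})$, so these indices contribute a finite amount to (9).

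Now let $n$ be large with $L_n\le2^n$. Divide $[\tau_n/2,\tau_n]$ into $2^n/L_n$ intervals of the form $[jh,(j+L_n)h]$. The mean $\bar y$ of $y$ over such an interval satisfies $\|A\bar y\|\le2M/(hL_n)$. Applying Definition 2.3 to $\bar y/M$, we find $u$ with
$$\|Au\|\le M\varepsilon/\tau_n,\qquad\|\bar y-u\|\le3M/\Gamma .$$
By (8), $\langle w(jh),\bar y\rangle\le E/4$. Comparing with (7), we obtain
$$\frac E{4M}\le\|y(jh)-\bar y\|\le\sum_{i=j}^{j+L_n-1}o_i .$$
Apply the Cauchy–Schwarz inequality and sum over the intervals:
$$\sum_{2^n\le i<2^{n+1}}o_i^2\ \ge\ \frac{2^n}{L_n^2}\Big(\frac E{4M}\Big)^2\ \ge\ \Big(\frac{Eh}{8M\Gamma}\Big)^22^nm_n^2 .$$
By (9), $\sum_io_i^2=\infty$, contrary to Lemma 3.3. □

*Remark 4.1* For a skew operator on a Hilbert space and $g=\frac12\|\cdot\|^2$, no spectral condition is needed. In this case
$$x^{k+1}=(I-\lambda_kA+\lambda_kA^2)x^k,\qquad\lambda_k=\frac{\|Ax^k\|^2}{\|Ax^k\|^2+\|A^2x^k\|^2}\le1 .$$
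For $s\le1$, these operators do not increase the norm of the spectral component of $x^k$ in $(0,s)$. That component is small at $k=0$ when $s$ is small. The component in $[s,\infty)$ tends to zero because $Ax^k\to0$. So the failure described next is caused by the Bregman function.

## 5 Sharpness of the condition

In this section, $c,C>0$ and the constants in $O(\cdot)$ are absolute. Let $\eta>0$ be smaller than a suitable absolute constant, and put $\kappa=\eta^3$. Take positive numbers $\omega_n$ and integers $N_n$, $n\ge1$, with
$$\omega_{n+1}\le\frac{\omega_n}2,\qquad\sum_n\frac{\omega_n^2}{\omega_{n+1}}\le\kappa,\qquad N_n\ge\frac{3\omega_n}{\eta^2\omega_{n+1}}.\tag{10}$$
For $\nu\in\{0,1\}$, consider the real Hilbert space and the compact skew operator
$$X=\mathbb R^\nu\oplus\bigoplus_{n\ge1}\mathbb C^{N_n},\qquad A=0\oplus\bigoplus_{n\ge1}i\omega_n.\tag{11}$$
By (10), $\|A\|\le\kappa$ and $\omega_n^2\le\kappa\omega_{n+1}$.

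We first construct a curve that passes through all the blocks. We then sample it, and choose $g$ so that the samples are exactly the dual iterates $g'(x^k)$.

Cover $[0,\infty)$ by consecutive intervals $I_n$ of length $1/(\kappa\omega_{n+1})$. On $I_n$, put $r_n=\cos\varphi$, $r_{n+1}=\sin\varphi$, and all other $r_j=0$. Here $\varphi$ is a fixed smooth profile, rescaled to $I_n$, that increases from $0$ to $\pi/2$ and is constant near the endpoints. Define
$$V=\Big(\sum_j\omega_j^2r_j^2\Big)^{1/2},\qquad R(t)=\exp\Big(-\frac12\int_0^tV^2\Big),\qquad\rho_j=r_j'+\frac12(\omega_j^2-V^2)r_j .$$
Then $e^{-1/2}\le R\le1$ and $\sum_j\rho_jr_j=0$. On $I_n$, only $\rho_n$ and $\rho_{n+1}$ can be nonzero, and
$$\omega_{n+1}\le V\le\omega_n,\qquad|\rho_j|\le C\kappa\omega_{n+1},\qquad|\rho_j'|\le C\kappa\omega_{n+1}^2.\tag{12}$$

With $\xi$ from Lemma 2.4, let $p(\theta)=e^{-i\theta}\xi(\eta\theta)$ and $q(\theta)=i\eta e^{-i\theta}\xi'(\eta\theta)$. Thus $p'=-i(p+q)$. Define curves $u$ and $e$ by their blocks $j\ge1$:
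$$u_j(t)=r_j(t)p(\omega_jt),\qquad e_j(t)=r_j(t)q(\omega_jt)+\frac{i\rho_j(t)}{\omega_j}p(\omega_jt).$$
If $\nu=1$, also put $u_0=0$ and $e_0=\kappa\sum_j(-1)^jr_j^2$.

The support of $r_j$ has length at most $2/(\kappa\omega_{j+1})$. So the $j$th blocks use at most $N_j$ coordinates, and we regard $u$ and $e$ as curves in $X$. Note that $\|u\|=1$, $\|e\|\le C\eta$ and $\langle e(t),u(t)\rangle=0$. Differentiation and (12) show that $w=Ru$ satisfies
$$w'=-A\big(w+R\,e-\tfrac12Aw\big),\qquad\|Aw\|=RV,\qquad\|Ae\|\le C\eta V.\tag{13}$$

**Lemma 5.1** *Let $s,t\ge0$, $\varepsilon=\pm1$ and $\Delta=\|u(t)-\varepsilon u(s)\|$. Then*
$$\|e(t)-\varepsilon e(s)\|\le C\eta\Delta,\qquad|\langle e(t),u(s)\rangle|\le C\eta\Delta^2.\tag{14}$$
*If $|t-s|\ge1/2$, then also $\Delta\ge cV(t)$.*

*Proof* First let $d=\|p(\theta)-\varepsilon p(\theta')\|$ and $\vartheta=\theta-\theta'$. Since $\xi$ has nonnegative coordinates, $\|\xi(\eta\theta)-\xi(\eta\theta')\|\le d$. The triangle inequality then gives $|e^{i\vartheta}-\varepsilon|\le2d$. Use the second bound for $|\vartheta|\le1$, and the first with Lemma 2.4 for $|\vartheta|\ge1$. This gives
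$$d\ge c\min\{|\vartheta|,\eta\},\qquad\text{and }d\ge c\eta\text{ if }\varepsilon=-1.\tag{15}$$
The same two bounds, Lemma 2.4 and $\langle\xi',\xi\rangle=0$ give
$$\begin{aligned}\|q(\theta)-\varepsilon q(\theta')\|&\le C\eta d,\\|\langle q(\theta),p(\theta')\rangle|&=\eta|\sin\vartheta|\,|\langle\xi'(\eta\theta),\xi(\eta\theta')-\xi(\eta\theta)\rangle|\le C\eta d^2.\end{aligned}\tag{16}$$

Now put $d_j=\|p(\omega_jt)-\varepsilon p(\omega_js)\|$. Then
$$\Delta^2=\sum_j\big[(r_j(t)-r_j(s))^2+r_j(t)r_j(s)d_j^2\big],\qquad\sum_jr_j(t)^2d_j^2\le4\Delta^2.\tag{17}$$
If $|t-s|\ge1/2$, then $d_j\ge c\omega_j$ by (15), and so $\Delta\ge cV(t)$.

By (16) and (17), the part $(r_jq(\omega_j\,\cdot))_j$ of $e$ satisfies (14). Let $F$ be the remaining part, including $e_0$. By (12), $\|F\|\le C\kappa$ everywhere, and $\|F'\|\le C\kappa\omega_{n+1}$ on $I_n$ and on all later intervals. If $\varepsilon=-1$, then $\Delta\ge c\eta$, so $F$ satisfies (14) because $\kappa=\eta^3$.

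Let $\varepsilon=1$ and $t\in I_n$, and put $\beta_j=\min\{1,\omega_j|t-s|\}$. By (15) and (17),
$$r_n(t)\beta_n+\beta_{n+1}\le C\Delta/\eta.\tag{18}$$
For the first estimate in (14), we may assume $t\le s$. Then $\|F(t)-F(s)\|\le C\kappa\beta_{n+1}\le C\eta\Delta$.

For the second, let $s$ be arbitrary. For $j=n,n+1$, put
$$h_j=\omega_j^{-1}\sin(\omega_j(t-s))\,\langle\xi(\eta\omega_jt),\xi(\eta\omega_js)\rangle .$$
Always $|h_j|\le\beta_{n+1}/\omega_{n+1}$. If $\omega_n|t-s|\le1$, then also $h_j=t-s+O(\omega_n|t-s|^2)$. So in all cases $|h_n-h_{n+1}|\le C\beta_n\beta_{n+1}/\omega_{n+1}$. Since $\sum_j\rho_jr_j=0$,
$$\langle F(t),u(s)\rangle=\rho_n(t)r_n(t)(h_n-h_{n+1})+\sum_{j=n}^{n+1}\rho_j(t)\big(r_j(s)-r_j(t)\big)h_j .$$
By (12), (17) and (18), its absolute value is at most
$$C\kappa\beta_{n+1}\big(r_n(t)\beta_n+\Delta\big)\le C\kappa\Delta^2/\eta^2=C\eta\Delta^2 .\qquad\square$$

Apply Lemma 2.3 to the assignment $\pm u(t)\mapsto\pm e(t)$, and replace $\Phi$ by its even part. Since $\|e(0)\|\le C\eta$, both $\Phi$ and $\nabla\Phi$ are $O(\eta)$ on the unit ball. Put $K_0(v)=\|v\|^2\Phi(v/\|v\|)$ and $K_0(0)=0$.

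The gradient of $K_0$ is homogeneous of degree one. On the unit sphere it equals
$$2\Phi(v)v+\nabla\Phi(v)-\langle\nabla\Phi(v),v\rangle v .$$
This expression is bounded by $C\eta$ and is $C\eta$-Lipschitz, so $\nabla K_0$ is $C\eta$-Lipschitz on $X$. With $G=I+\nabla K_0$, we have $G(w(t))=w(t)+R(t)e(t)$, and (13) becomes
$$w'=-AY,\qquad Y(t)=G(w(t))-\tfrac12Aw(t).\tag{19}$$

**Lemma 5.2** *There are times $0=\tau_0<\tau_1<\cdots$ with increments in $[\frac12,\frac32]$, vectors $x^k,y^k$, and numbers $\lambda_k>0$ with the following properties. Put*
$$w^k=w(\tau_k),\quad V_k=V(\tau_k),\quad v^k=w^k-Ax^k,\quad\zeta^k=y^k-G(v^k),\quad Q_k(v)=\frac{\langle\zeta^k,v\rangle\langle v^k,v\rangle}{\|v^k\|^2}.$$

1. *Relations (3) hold, and $Ax^k\ne0$.*
2. *$\langle\zeta^k,v^k\rangle=0$ and $\|\zeta^k\|+\|w^{k+1}-v^k\|\le C\eta V_{k+1}$.*
3. *$x^0=G(w^0)$, $x^{k+1}=G(w^{k+1})+\nabla Q_k(w^{k+1})$, and $\|x^k-G(w^k)\|\le V_k$.*

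*Proof* Start with $x^0=G(w^0)$. Suppose that $\tau_k$ and $x^k$ are chosen with $\|x^k-G(w^k)\|\le V_k$. Put $b=Aw^k$, so that $V_k/2\le\|b\|\le V_k\le\eta$.

By (13), $w'=-Aw+O(\eta\|Aw\|)$, and hence $\|(Aw)'\|\le C\eta\|Aw\|$. For $0\le l\le\frac32$, Gronwall's inequality gives
$$Aw(\tau_k+l)=b+O(\eta V_k),\qquad w(\tau_k+l)=w^k-lb+O(\eta V_k).\tag{20}$$
In particular, $V(\tau_k+l)\ge V_k/3$. By (13) and the induction hypothesis, $Ax^k=b+O(\eta V_k)\ne0$. Thus $v^k=w^k-b+O(\eta V_k)$ and $\frac12\le\|v^k\|\le2$.

For a trial value $l\in[\frac12,\frac32]$, let $\bar y$ be the mean of $Y$ over $[\tau_k,\tau_k+l]$. Since $G-I$ is $C\eta$-Lipschitz, (20) gives
$$\bar y-G(v^k)=\tfrac12(1-l)b+O(\eta V_k).$$
As $\langle G(v^k),v^k\rangle\ge c$, the number $a=\langle G(v^k),v^k\rangle/\langle\bar y,v^k\rangle$ is positive and equals $1+O((|l-1|+\eta)V_k)$. Put $y^k=a\bar y$. Then
$$\langle\zeta^k,v^k\rangle=0,\qquad\nabla Q_k(v^k)=\zeta^k,\qquad\|\zeta^k\|\le C(|l-1|+\eta)V_k .$$

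Put $w^{k+1}=w(\tau_k+l)$, and define $x^{k+1}$ by the formula in item 3. Then $w^{k+1}-v^k=(1-l)b+O(\eta V_k)$, and
$$x^{k+1}-y^k=G(w^{k+1})-G(v^k)+\nabla Q_k(w^{k+1}-v^k)=(1-l)b+O(\eta V_k).$$
Consequently,
$$\langle w^k-w^{k+1},x^{k+1}-y^k\rangle=l(1-l)\|b\|^2+O(\eta V_k^2).$$
The left side is continuous in $l$, positive at $\frac12$ and negative at $\frac32$. Choose a zero $l$, which necessarily satisfies $l=1+O(\eta)$, and put $\tau_{k+1}=\tau_k+l$.

By (19), $w^k-w^{k+1}=(l/a)Ay^k$, so (3) holds with $\lambda_k=l/a$. Item 2 follows from $l=1+O(\eta)$. Finally, $\|x^{k+1}-G(w^{k+1})\|\le C\eta V_{k+1}\le V_{k+1}$, which completes the induction. □

**Theorem 5.1** *Assume (10), let $X$ and $A$ be as in (11), and let $f=0$. There is a $C\eta$-Euclidean $g$ for which Algorithm 3.1, with any $\gamma$ and $\sigma$, has an infinite run satisfying*
$$\operatorname{dist}(x^k,S)\ge\tfrac12\quad\text{for all }k .$$
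*If $\nu=1$, this run does not converge weakly.*

*Proof* Use the sine of the angle as a metric on lines through the origin. For lines spanned by unit vectors $u,u'$, it is comparable to $\min_\pm\|u\pm u'\|$. By Lemma 5.1, there is an absolute $c_1\in(0,1)$ such that the double cones $\mathcal C_k$ of radius $c_1V_k$ about the lines $\mathbb Rw^k$, $k\ge0$, meet pairwise only at $0$.

Put $\varrho_k=c_1V_{k+1}/2$, and let $P_k$ be the orthogonal projection onto $(v^k)^\perp$. Fix a smooth $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
$$K_{k+1}(v)=Q_k(v)\,\chi\Big(\frac{\|P_kv\|^2}{\varrho_k^2\|v\|^2}\Big),\qquad K_{k+1}(0)=0 .$$
By item 2 of Lemma 5.2, $K_{k+1}$ is supported in $\mathcal C_{k+1}$, and it equals $Q_k$ near both $v^k$ and $w^{k+1}$.

At unit vectors of its support, $|Q_k|\le C\|\zeta^k\|\varrho_k$, because $\zeta^k\perp v^k$. There the first two derivatives of $Q_k$ are $O(\|\zeta^k\|)$, and those of the cutoff are $O(\varrho_k^{-1})$ and $O(\varrho_k^{-2})$. By homogeneity,
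$$\|\nabla K_{k+1}(v)\|\le C\eta V_{k+1}\|v\|,\qquad\|\nabla^2K_{k+1}(v)\|\le C\|\zeta^k\|/\varrho_k\le C\eta\qquad(v\ne0).$$
The supports meet only at $0$, and $V_k\to0$. Therefore
$$\psi=\tfrac12\|\cdot\|^2+\sum_{k\ge0}K_k$$
converges in $C^1$ on bounded sets, and $\nabla\psi-I$ is $C\eta$-Lipschitz.

The function $\psi$ is even, strongly convex and homogeneous of degree two. So it is half the square of an equivalent norm. Its Fenchel conjugate $g$ satisfies $g'=(\nabla\psi)^{-1}$ and is $C\eta$-Euclidean.

By construction, $g'(x^k)=w^k$ and $g'(y^k)=v^k=w^k-Ax^k$. Thus Step 1 gives $z^k=y^k\ne x^k$. Step 2 accepts $\alpha_k=1$, since $A$ is skew. By (3) and Lemma 2.2, Step 3 gives $x^{k+1}$. Hence $\{x^k\}$ is a run.

The distance bound holds because $x^k=w^k+O(\eta)$, $w^k\perp\ker A$ and $\|w^k\|\ge e^{-1/2}$.

If $\nu=1$, the real coordinate of $x^k$ is $R(\tau_k)e_0(\tau_k)+O(V_k)$. We have $e_0=(-1)^n\kappa$ at the left endpoint of $I_n$, while $e_0'\to0$ and $\tau_{k+1}-\tau_k\le\frac32$. So this coordinate has the two distinct cluster values $\pm\kappa\lim_{t\to\infty}R(t)$. □

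Together, Theorems 4.1 and 5.1 give our main result.

**Theorem 5.2** *Let $\Lambda\subset[0,\infty)$ be nonempty and compact, and let $\gamma,\sigma,\delta\in(0,1)$. The following are equivalent.*

1. *$\sum_{k\ge1}a_\Lambda(1/k)^2=\infty$.*
2. *For every problem (1) in a Hilbert space with $\operatorname{spec}|A|\subset\Lambda$, and every admissible $g$ such that (U) holds, all infinite runs converge strongly to a solution.*
3. *For every compact skew $A$ on $\ell^2$ with $\operatorname{spec}|A|\subset\Lambda$, for $f=0$, and for every $\delta$-Euclidean $g$, all infinite runs converge weakly.*

*Proof* Lemma 2.1 and Theorem 4.1 show that 1 implies 2, and 2 clearly implies 3.

Suppose that the series converges. Then $0$ is an accumulation point of $\Lambda$. Choose $\omega_1\in\Lambda\cap(0,\frac14]$, and put $\omega_{n+1}=\max(\Lambda\cap[0,\omega_n/2])>0$. At least $1/(4\omega_{n+1})$ integers $k$ satisfy $\omega_{n+1}<1/k\le\omega_n$, and each of them has $a_\Lambda(1/k)\ge\omega_n/2$. Hence
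$$\sum_n\omega_n^2/\omega_{n+1}\le16\sum_ka_\Lambda(1/k)^2<\infty .$$
Take $\eta$ small with $C\eta\le\delta$. Discard finitely many $\omega_n$ and choose $N_n$ so that (10) holds. Theorem 5.1 with $\nu=1$ then shows that 3 fails. □

*Example 5.1* Let $\Lambda=\{0\}\cup\{\omega_n\}$ with $0<\omega_{n+1}\le\omega_n/2$ for large $n$. Condition 1 becomes $\sum_n\omega_n^2/\omega_{n+1}=\infty$. For $\omega_n=2^{-\theta^n}$ with $\theta>1$, it holds exactly when $\theta\ge2$.

The construction also applies to prescribed operators.

**Corollary 5.1** *Let $A$ be skew on a Hilbert space, and let $f=0$.*

1. *Suppose that $\Lambda=\operatorname{spec}|A|$ has no nonzero isolated point of finite multiplicity. Then all infinite runs converge strongly for all admissible $g$ if and only if $\sum_ka_\Lambda(1/k)^2=\infty$.*
2. *Suppose that $A$ is compact of infinite rank, and that its nonzero singular values $s_1\ge s_2\ge\cdots$ satisfy $s_{j+1}/s_j\to1$. Then, for every $\delta\in(0,1)$, some $\delta$-Euclidean $g$ has an infinite run that does not converge strongly.*

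*Proof* Sufficiency in item 1 follows from Theorem 5.2, since (U1) holds. For the other claims, fix a small $\eta$. We can satisfy (10) in such a way that the spectral subspace $X_n$ of $|A|$ for $[(1-\eta)\omega_n,(1+\eta)\omega_n]$ has dimension at least $2N_n$:

- In item 1, use the sequence from the preceding proof. Each $X_n$ is infinite dimensional.
- In item 2, take $N_n=\lceil6/\eta^2\rceil$ and $\omega_n=2^{-n-n_0}$ with $n_0$ large.

Let $L=(|A|/\omega_n)^{1/2}$ on each $X_n$, and let $L=I$ on the orthogonal complement of their sum. Then $\|L-I\|\le\eta$. The operator $\tilde A=L^{-1}AL^{-1}$ is skew, and $\tilde A^2=-\omega_n^2I$ on $X_n$. So $\tilde A$ has an orthogonal summand of the form (11) with $\nu=0$.

Extend the function of Theorem 5.1 to $\tilde g$ by adding $\frac12\|\cdot\|^2$ on the complement of this summand. The sequence $\{x^k\}$ remains a run for $(\tilde A,\tilde g)$. Then $\{L^{-1}x^k\}$ is a run for $A$ and the $C\eta$-Euclidean function $\tilde g\circ L$. It stays at a positive distance from $\ker A$, while its images under $A$ tend to zero. So it has no strong limit. □

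## 6 Conclusion

For solvable unconstrained linear monotone problems in reflexive Banach spaces, the Bregman double projection algorithm converges strongly under (U) and the gap condition (6). In Hilbert spaces, no weaker condition on the set of singular values suffices, even for weak convergence and almost Euclidean norms. We have not determined the exact criterion for an individual operator with sparse singular values of prescribed finite multiplicities, or whether (U) can be dropped.
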